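# Frequent directions without shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract** Frequent directions (FD) and its variants α-FD and β-FD sketch a matrix $A$ by repeatedly zeroing the smallest singular value of an $l$-row buffer and shrinking the others. Their guarantees weaken as the shrinkage is reduced, and vanish when it is removed. We show that no shrinkage is needed if the algorithm may choose *which* singular value to zero. Our deterministic algorithm, Z-FD, zeroes one singular value at each reduction, leaves the rest unchanged, and stores $O(l^2)$ extra numbers. For one value of its parameter, its covariance error on every stream is at most $12\|A-A_k\|_F^2/(l-8k)$ for all $k<l/8$. For another value, the part of $A$ outside the row space of the sketch has squared spectral norm at most $(3+2\sqrt2)\|A\|_F^2/l$. As $l\to\infty$, the constant $3+2\sqrt2$ is optimal among deterministic rules that only zero one singular value and see only the inner products of buffered rows. The corresponding constant for FD is 1.

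**Keywords** Matrix sketching · Streaming data · Frequent directions · Incremental SVD · Barrier method

## 1 Introduction

A matrix whose rows arrive in a stream is often too large to store, and it is then replaced by a sketch with few rows. A widely used method is the incremental singular value decomposition (iSVD), which discards the smallest singular value whenever its buffer fills (Brand 2002). It is accurate on many datasets, but it can lose nearly all of the data. The FD algorithm of Liberty (2013) prevents this by also shrinking the singular values that it keeps.

Shrinking damages the signal, and later work has tried to use less of it. The α-FD algorithm shrinks only a fraction of the singular values (Ghashami et al. 2014). The β-FD algorithm of Francis and Raimond (2018) attenuates the shrinkage exponentially towards the top of the spectrum.

### 1.1 Shrinkage and drift

Francis and Raimond (2018) report a trade-off. Less shrinkage is better on data with little drift, while more is better under sudden drift. Their error bound is governed by the total shrinkage weight, and they trace the failure of iSVD to its zeroing-out step.

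That step makes two separate decisions: it changes only one singular value, and it always picks the smallest. We keep the first and give up the second. *Can a sketch that only ever zeroes one singular value be safe under arbitrary drift, and what does the absence of shrinkage cost?*

### 1.2 Overview of main contributions and scope

- We give an algorithm, Z-FD, that never alters a retained singular value and attains the covariance and projection guarantees of FD with a constant factor more rows (Theorem 1). To our knowledge, no rule of this kind was known to have such a guarantee.
- On streams with a limiting covariance, Z-FD is asymptotically exact on all sufficiently strong principal directions (Theorem 2).
- We determine the cost of zeroing without shrinking. Among deterministic zeroing rules that see only the inner products of buffered rows, the best worst-case value of $\|A-AB^\dagger B\|_2^2/\|A\|_F^2$ for the sketch $B$ is $(3+2\sqrt2-o(1))/l$ (Theorems 1 and 3).

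For the covariance error we only place the optimal asymptotic constant between $3+2\sqrt2$ and 12. The lower bound does not cover randomized rules or rules that read the coordinates of the rows. We work in exact arithmetic and report no experiments.

Section 2 gives the notation and related works, and Sect. 3 describes the algorithm. Its guarantees are proved in Sect. 4 and the lower bound in Sect. 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations used

The matrix $A\in\mathbb R^{n\times d}$ has rows $a_1,\dots,a_n$. Its best rank-$k$ approximation is $A_k$, and $\tau_k=\|A-A_k\|_F^2$. The pseudo-inverse is denoted by $\dagger$, the positive semidefinite order by $\preceq$, and $\pi_B(A)=AB^\dagger B$. We use three error measures for a sketch $B$:

- the *covariance error* $\|A^TA-B^TB\|_2$;
- the *projection error* $\|A-\pi_{B_k}(A)\|_F^2$;
- the *residual error* $\|A-\pi_B(A)\|_2^2$.

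The residual error is the maximum of $\|Ax\|^2$ over unit vectors with $Bx=0$. It is therefore at most the covariance error.

### 2.2 Related works

#### 2.2.1 FD and its parameterized variants

These algorithms share a template, Generic-FD. It keeps a sketch $B\in\mathbb R^{l\times d}$, initially zero, and inserts $a_i$ into the first zero row to form a *buffer* $W_i$. It diagonalizes $W_iW_i^T=U\Sigma^2U^T$ by a fixed convention and sets $B=U^TW_i$.

If $B$ now has no zero row, its rows are $\sqrt{\lambda_j}\,v_j^T$, with $\lambda_1\ge\dots\ge\lambda_l>0$ and orthonormal $v_j$. A *reduction* then changes the $\lambda_j$ so that at least one is zero.

FD, α-FD and β-FD replace $\lambda_j$ by $\lambda_j-w_j\lambda_l$, where $0\le w_j\le w_l=1$. With $g=\sum_jw_j$ they guarantee

$$\|A^TA-B^TB\|_2\le\frac{\tau_k}{g-k}\qquad(k<g).\tag{1}$$

For FD, $g=l$ (Ghashami et al. 2016), and for α-FD, $g=\alpha l$ (Ghashami et al. 2014). For β-FD the weights satisfy $w_j\le e^{-\beta(l-j)/(l-1)}$, so that $g\le1+(l-1)/\beta$. The recommended parameter is $\beta\approx28$ (Francis and Raimond 2018).

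SpaceSaving Directions (Desai et al. 2016) is the closest earlier rule to ours. It zeroes $\lambda_{l-1}$ and adds that amount to $\lambda_l$, so it alters a retained value and can overestimate $A^TA$. Further variants are studied by Halpern and Toledo (2017).

#### 2.2.2 Counters and barriers

For frequent items, Lossy Counting (Manku and Motwani 2002) never decrements a retained counter. It stores an extra number with each counter to decide when it may be deleted. Our algorithm is a matrix version of this idea.

Its analysis uses the barrier method of Batson et al. (2012), with the parallel sum of Anderson and Duffin (1969) as the potential. Our lower bound confronts the rule with a succession of bases, as Srivastava and Trevisan (2017) do for online sparsification.

### 2.3 Limitations of previous works

Without shrinkage $g=1$, and Eq. 1 says nothing. This reflects a real failure. After $l-1$ orthonormal rows, iSVD discards every copy of a shorter row orthogonal to them, however many copies arrive.

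The other tools do not apply directly. A number attached to each counter has no immediate analogue, because each new row mixes the singular vectors. The usual barrier argument would need the $d\times d$ covariance of everything discarded so far.

### 2.4 Zeroing rules

A *zeroing rule* is an instance of Generic-FD in which each reduction sets one $\lambda_j$ to zero and leaves the others unchanged. It is *coordinate-free* if the index chosen at step $i$ is a deterministic function of $W_1W_1^T,\dots,W_iW_i^T$. We place no limit on the memory or time used by this function. The reductions of iSVD, FD, α-FD and β-FD use only this information.

For a zeroing rule we write $S=B^TB$, and $E$ for the sum of the deleted terms $\lambda_jv_jv_j^T$. Then $S+E$ is the covariance of the rows seen so far, and $E\succeq0$.

The rule only rotates and deletes rows. Hence, omitting zero rows, $B=Q^TA$ for some $Q$ with orthonormal columns, and $\|A-QB\|_2^2=\|E\|_2$. This is the factorization maintained by incremental SVD methods (Baker et al. 2012).

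It matters that the deleted row is a singular direction. Outside the template, the shrinkage can be undone at no cost in accuracy.

**Proposition 1** *Let $B$ be the sketch of FD, α-FD or β-FD. By arbitrary rotations of an $l$-row buffer and deletions of single rows, and with $O(l^2)$ extra numbers, one can maintain $\hat B$ such that $B^TB\preceq\hat B^T\hat B\preceq A^TA$.*

*Proof* Regard both sketches as having $l-1$ rows, and maintain $B=K\hat B$ with $\|K\|_2\le1$. A step replaces $B$ by $R[B;a_i^T]$, where $R$ is an $(l-1)\times l$ contraction. Factor $R\,\mathrm{diag}(K,1)=K'Q^T$, where $Q$ has $l-1$ orthonormal columns. Replace $K$ by $K'$ and $\hat B$ by $Q^T[\hat B;a_i^T]$. □

This procedure can still reduce the leading singular values of the buffer. A zeroing rule has only $l$ possible moves, and each preserves all the remaining singular values and vectors exactly.

## 3 Proposed algorithm

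### 3.1 Intuition

Let $P$ be the projector onto the row space of the buffer. FD removes $\delta P$ from the sketch and raises its error bound $\Delta$ by $\delta$. We also raise $\Delta$ by $\delta$, but we record $\delta P$ as *credit* in a symmetric matrix $D$, and maintain $E+D\preceq\Delta I$. Deleted terms are paid for from this credit.

Since $D$ need not commute with $S$, a deletion also destroys credit in retained directions. We therefore allow $D$ to have negative eigenvalues, down to a barrier $-F$ that depends on the sketch. Either further credit rapidly raises a potential, or some singular direction can be deleted at small cost to that potential.

### 3.2 Z-FD

Put $\kappa=\sqrt2-1$, so that $\kappa^{-2}=3+2\sqrt2$. The algorithm has a parameter $g\in(0,\kappa^2l]$. For $\theta\in(0,\infty]$ define

$$f_\theta(\lambda)=\frac{\lambda}{\sqrt2+\lambda/\theta},\qquad 
\kappa_j=\frac{f_\theta(\lambda_j)}{\lambda_j+f_\theta(\lambda_j)}=\frac{\kappa}{1+\kappa\lambda_j/\theta}.\tag{2}$$

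Initially $D=0$, $\Delta=0$ and $\theta=0$. Z-FD is Generic-FD with the following reduction.

**Algorithm 1** Reduction step of Z-FD

1. Replace $\theta$ by the least positive value in $[\theta,\infty]$ for which $\sum_j\kappa_j^2\ge g$. Set $F=\sum_jf_\theta(\lambda_j)v_jv_j^T$ and $P=\sum_jv_jv_j^T$.
2. Find the least $\delta\ge0$ with $\|F(F+D+\delta P)^\dagger\|_F^2\le g$. Set $D\leftarrow D+\delta P$ and $\Delta\leftarrow\Delta+\delta$.
3. Choose the largest $j$ with $\|F(F+D)^\dagger v_j\|\le\kappa_j$.
4. With $H=D-\lambda_jv_jv_j^T$, set $D\leftarrow H-Hv_jv_j^TH/(v_j^THv_j)$. The fraction is read as zero if $Hv_j=0$.
5. Set $\lambda_j$ to zero.

We show below that $F+D$ is positive definite on the range of $P$. The norm in step 2 therefore decreases continuously to zero with $\delta$. An index exists in step 3 because

$$\sum_j\|F(F+D)^\dagger v_j\|^2\le g\le\sum_j\kappa_j^2 .$$

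The range of $D$ stays inside the row space of $B$. We store it as $D=B^TXB$, where the $l\times l$ matrix $X$ vanishes on the rows and columns indexed by zero rows of $B$. The rotation of the buffer replaces $X$ by $U^TXU$, and Algorithm 1 runs in the basis $v_1,\dots,v_l$. Thus Z-FD is coordinate-free. Beyond the SVD, a step takes $O(l^3)$ operations and the solution of two monotone scalar equations.

## 4 Theoretical guarantees

If no reduction occurs then $E=0$ and there is nothing to prove. Otherwise we follow the algorithm from the end of step 1 of the first reduction. At each moment let $F=f_\theta(S)$ and $N=F+D$, and define

$$Z=F-FN^\dagger F=D-DN^\dagger D.\tag{3}$$

We show that the following hold at all times.

Claim 1. $N\succeq0$ and $\operatorname{range}D\subseteq\operatorname{range}N=\operatorname{range}S$.

Claim 2. $E+D\preceq\Delta I$.

Claim 3. $\operatorname{tr}(E+Z)\ge g\Delta$.

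Under Claim 1 the two expressions in Eq. 3 agree, as is seen by substituting $F=N-D$. We first analyze a deletion.

**Lemma 1** *Suppose that Claim 1 holds after step 3. Then it holds after step 5. Moreover, the new $D$ satisfies $D\preceq H$, and $\operatorname{tr}Z$ falls by at most $\lambda_j$.*

*Proof* Work on the range of $S$, and let primes denote the new values. Write $v=v_j$, $\lambda=\lambda_j$, $f=f_\theta(\lambda)$, $M=N^{-1}$ and $\omega=f\,v^TMv$.

We have $F'=F-fvv^T$ and $F'v=0$. The decomposition $FMv=F'Mv+\omega v$ is orthogonal, so step 3 gives

$$\|F'Mv\|^2\le\kappa_j^2-\omega^2.\tag{4}$$

Since $\lambda+f=f/\kappa_j$, the matrix $\tilde N=F'+H$ equals $N-(f/\kappa_j)vv^T$. It also satisfies $\tilde Nv=Hv$.

Suppose first that $\omega<\kappa_j$. Then $\tilde N$ is positive definite, with

$$\tilde N^{-1}=M+\frac{f}{\kappa_j-\omega}Mvv^TM .$$

In particular $v^THv>0$, so $D'\preceq H$ and $D'v=0$. The matrix

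$$N'=\tilde N-\frac{\tilde Nvv^T\tilde N}{v^T\tilde Nv}$$

is a Schur complement of $\tilde N$. It is positive definite on $v^\perp$, and its inverse there is the compression of $\tilde N^{-1}$. This proves Claim 1. By Eq. 4,

$$\begin{aligned}
\operatorname{tr}(F'N'^\dagger F')-\operatorname{tr}(FMF)
&=-f\omega+\frac{f\,\|F'Mv\|^2}{\kappa_j-\omega}\\
&\le-f\omega+f(\kappa_j+\omega)=f\kappa_j .
\end{aligned}\tag{5}$$

Now suppose that $\omega=\kappa_j$. Then $F'Mv=0$, so $v$ is an eigenvector of $N$ with eigenvalue $f/\kappa_j$. Hence $Hv=0$, $D'=H$, and $N'$ is the restriction of $N$ to $v^\perp$. Claim 1 holds, and the left side of Eq. 5 equals $-f\omega\le f\kappa_j$.

In both cases $\operatorname{tr}F$ falls by $f$. Thus $\operatorname{tr}Z$ falls by at most

$$f(1+\kappa_j)\le\frac{\lambda}{\sqrt2}(1+\kappa)=\lambda.\qquad\square$$

*Proof of Claims 1–3* At the start $D=E=Z=0$ and $\Delta=0$, so the claims hold. Three kinds of change occur.

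*A row is inserted or $\theta$ is raised.* The function $f_\theta(\lambda)$ is nondecreasing in $\theta$. It is also operator monotone, because $f_\infty(S)=S/\sqrt2$ and, for finite $\theta$,

$$f_\theta(S)=\theta I-\sqrt2\,\theta^2(S+\sqrt2\,\theta I)^{-1}.$$

So $F$ is replaced by some $F'\succeq F$, and $N'=N+(F'-F)\succeq N$. A vector in the kernel of $N'$ is annihilated by $N$ and by $F'-F$. It is then annihilated by $F$, and so by $F'$. Claim 1 follows.

For $y$ in the range of $N$ we have

$$y^TN^\dagger y=\max_x\,(2x^Ty-x^TNx)\ge y^TN'^\dagger y .$$

Apply this to the columns of $D$. The second expression in Eq. 3 shows that $\operatorname{tr}Z$ does not fall. The quantities $E$, $D$ and $\Delta$ are unchanged.

*Credit is added.* Claims 1 and 2 persist because $0\preceq P\preceq I$. When $D$ is replaced by $D+sP$, the first expression in Eq. 3 gives

$$\frac{d}{ds}\operatorname{tr}Z=\|F(N+sP)^\dagger\|_F^2 .$$

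This exceeds $g$ for $0\le s<\delta$. Hence $\operatorname{tr}Z$ rises by at least $g\delta$.

*A singular value is zeroed.* The matrix $E$ gains $\lambda_jv_jv_j^T$, and all three claims follow from Lemma 1. □

**Theorem 1** *For every $A$, every $g\in(0,(3-2\sqrt2)l]$ and every integer $0\le k<g$, the sketch of Z-FD satisfies*

$$B^TB\preceq A^TA\preceq\Big(1+\frac1{\sqrt2}\Big)B^TB+\frac{\tau_k}{g-k}I,\qquad
\|A-\pi_B(A)\|_2^2\le\frac{\tau_k}{g-k}.\tag{6}$$

*If $g=l/8$, then also*

$$\|A^TA-B^TB\|_2\le\frac{12\,\tau_k}{l-8k},\qquad
\|A-\pi_{B_k}(A)\|_F^2\le\frac{l+4k}{l-8k}\,\tau_k.\tag{7}$$

*Proof* Equation 3 gives $Z\preceq D$ and $Z\preceq F\preceq S$. Therefore

$$E+Z\preceq\Delta I\qquad\text{and}\qquad E+Z\preceq A^TA .$$

Use the first bound on the top $k$ eigenvectors of $A^TA$ and the second on the rest. Claim 3 gives $g\Delta\le k\Delta+\tau_k$, so $\Delta\le\tau_k/(g-k)$. By Claims 1 and 2,

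$$E\preceq\Delta I-D\preceq\Delta I+F.\tag{8}$$

Since $F\preceq S/\sqrt2$, Eq. 6 follows.

Let $g=l/8$, and consider the last reduction at which $\theta$ was raised. There $\theta$ is finite, $\sum_j\kappa_j^2=g$, and $\lambda_j\le\sigma_j^2(A)$ for every $j$. Using $(1+x)^{-2}\ge1-2x$ in Eq. 2,

$$\frac l8\ge\sum_{j>k}\kappa_j^2\ge\kappa^2\Big(l-k-\frac{2\kappa\tau_k}{\theta}\Big).$$

As $\kappa^{-2}<6$ and $2\kappa<1$, this gives $\theta\le4\tau_k/(l-4k)$. Since $F\preceq\theta I$, Eq. 8 yields

$$\|E\|_2\le\Delta+\theta\le\frac{8\tau_k}{l-8k}+\frac{4\tau_k}{l-4k}\le\frac{12\,\tau_k}{l-8k}.$$

Finally, $\|\pi_{B_k}(A)\|_F^2\ge\|B_k\|_F^2\ge\|A_k\|_F^2-k\|E\|_2$. The projection error is thus at most $\tau_k+k\|E\|_2$. □

For $l\ge21$, the covariance bound in Eq. 7 is smaller than the bound of Eq. 1 for β-FD with $\beta=28$, at every $k$ where the latter applies. It is larger than the bound for FD, and Sect. 5 shows that some such loss is unavoidable for coordinate-free zeroing rules.

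### 4.1 Data with no drift

On a stable stream, the absence of shrinkage removes the bias in the leading directions.

**Theorem 2** *Suppose that $n^{-1}\sum_{i\le n}a_ia_i^T\to\Gamma$, where $\Gamma$ has eigenvalues $\mu_1\ge\dots\ge\mu_d$ and orthonormal eigenvectors $u_j$. Suppose that $1\le k<\min(d,l/8)$ and*

$$\mu_k>\frac{18}{l-8k}\sum_{j>k}\mu_j .$$

*Let $E_n$ be the error matrix of Z-FD with $g=l/8$ after $n$ rows. Then $E_nu_j/n\to0$ for $j\le k$, and $\limsup\|E_n\|_2/n\le\mu_{k+1}$.*

*Proof* Let $\varepsilon=\limsup\|E_n\|_2/n$. Fix $u=u_j$ and $\mu=\mu_j$ with $j\le k$. Theorem 1 gives $2\mu>3\varepsilon$. Put $h_n=u^TE_nu$.

Suppose that $\lambda vv^T$ is deleted at step $i$. The new sketch annihilates $v$, so $v^TE_iu=i\mu\,v^Tu+o(i)$. Also $\lambda\le\|E_i\|_2\le\varepsilon i+o(i)$. Hence

$$\begin{aligned}
\|E_iu\|^2-\|E_{i-1}u\|^2&=2\lambda(v^Tu)(v^TE_iu)-\lambda^2(v^Tu)^2\\
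&\ge(2\mu-\varepsilon)\,i\,(h_i-h_{i-1})-\lambda\cdot o(i).
\end{aligned}$$

The values $\lambda$ deleted up to step $n$ sum to $O(n)$. Summing over $i$ and using $\|E_nu\|^2\le\|E_n\|_2h_n$, we obtain

$$(2\mu-\varepsilon)\Big(nh_n-\sum_{i<n}h_i\Big)\le\varepsilon nh_n+o(n^2).$$

Let $\eta=\limsup h_n/n$. Along a subsequence attaining this limit we get $(2\mu-\varepsilon)\eta/2\le\varepsilon\eta$. Thus $\eta=0$ and $E_nu=o(n)$. The last assertion follows because $0\preceq E_n\preceq n\Gamma+o(n)I$. □

For example, let $l>8$ and $d\ge\max(l,18)$, and repeat the rows $d\,e_1,e_2,\dots,e_d$. By Theorem 2, Z-FD has covariance error at most $1+o(1)$ per repetition. FD discards mass at least $d-l+1$ per repetition on average, and a fraction $1/l$ of it comes from $e_1$. The ratio of the two errors is therefore unbounded as $d$ grows.

## 5 A matching lower bound

The hard stream keeps all singular values nearly equal, so that rows of negligible mass can turn the singular vectors into any basis. A heavy direction is then passed through the buffer without being noticed.

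### 5.1 Hiding a direction

The heavy direction may be chosen after the rule has made all its decisions.

**Lemma 2** *Run a coordinate-free zeroing rule on a stream $A$ in a space of any dimension, with final matrices $B$ and $E$. Suppose that $Bz=0$, and that the projection of $z$ on the row space of every buffer has norm at most 1. Then for every $d\ge l+1$ there is a stream $A'$ in $\mathbb R^d$ with $\|A'\|_F=\|A\|_F$ and residual error at least $z^TEz$.*

*Proof* Fix a unit vector $u\in\mathbb R^d$. We construct the rows in turn so that $W_i'W_i'^T=W_iW_i^T$ and $W_i'u=W_iz$. By assumption,

$$\begin{pmatrix}W_iW_i^T&W_iz\\ z^TW_i^T&1\end{pmatrix}\succeq0 .$$

It is therefore the Gram matrix of $l+1$ vectors in $\mathbb R^d$. Omit the vector that represents the new row. By induction, the rest have the same Gram matrix as the existing rows of the primed sketch together with $u$. After an orthogonal transformation they coincide with these vectors, and we take the omitted vector as $a_i'$.

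Both runs apply the same rotation and delete the same row, so the induction continues. At the end $B'u=0$ and $\|A'u\|^2=u^TE'u=z^TEz$. □

### 5.2 A signal that passes quickly

We first work in a limiting model of independent random projectors. The construction resembles the test vectors on trees in the Alon–Boppana bound (Nilli 1991).

A *word* is a finite sequence of integers, possibly empty, in which adjacent letters differ. Consider the real Hilbert space with an orthonormal basis $(e_w)$ indexed by words. For each integer $s$, the words split into pairs $(w,sw)$, where $w$ does not begin with $s$. Given $p\in(0,1)$, let $\Pi_s$ be the orthogonal projector onto the closed span of the vectors

$$\sqrt p\,e_w+\sqrt{1-p}\,e_{sw}.$$

**Lemma 3** *Let $2\le\gamma<2+\sqrt2$. For all sufficiently small $p$ there are unit vectors $\xi_s$, $s\in\mathbb Z$, with*

$$\xi_s-\xi_{s-1}\in\operatorname{range}\Pi_s,\qquad \gamma^2p/2\le\|\Pi_s\xi_{s-1}\|^2\le10p .$$

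*Proof* Put

$$\zeta=1-\gamma p,\qquad\rho=\sqrt{(1-p)/p},\qquad\psi=-\zeta/\rho,\qquad\phi=\psi+\rho(1-\zeta).$$

We define the coordinates $\xi_s(w)$ by induction on the length of $w$, and normalize at the end. The empty word has coordinate 0. For a word $w$ with first letter $t$ we specify two central values $\xi_{t-1}(w)$ and $\xi_t(w)$, and extend them by

$$\xi_s(w)=\zeta^{s-t}\xi_t(w)\quad(s\ge t),\qquad\xi_s(w)=\zeta^{t-1-s}\xi_{t-1}(w)\quad(s<t).$$

For one-letter words both central values are 1. If $w$ has first letter $t\ne s$, the central values of $sw$ are

$$\big(\xi_{s-1}(sw),\xi_s(sw)\big)=\begin{cases}(\phi,\psi)\,\xi_{s-1}(w)&\text{if }t<s,\\(\psi,\phi)\,\xi_s(w)&\text{if }t>s.\end{cases}\tag{9}$$

*Norms.* Sum $\xi_s(w)^2$ over the words of length $k$ with first letter at most $s$, and separately over those with first letter greater than $s$. We claim that both sums equal a number $h_k$ that does not depend on $s$.

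For $k=1$ this holds with $h_1=1/(1-\zeta^2)$. Suppose that it holds for $k$. By Eq. 9, the squares of either central value, summed over the words of length $k+1$ with a given first letter, total $(\phi^2+\psi^2)h_k$. The claim follows for $k+1$, with

$$\frac{h_{k+1}}{h_k}=\frac{\phi^2+\psi^2}{1-\zeta^2}\longrightarrow\frac{(\gamma-1)^2+1}{2\gamma}<1\qquad(p\to0).$$

For small $p$, the sum $h=\sum_kh_k$ is therefore finite, and $\|\xi_s\|^2=2h$.

*Increments.* In every pair $(w,sw)$, the change of the coordinate $sw$ from time $s-1$ to time $s$ is $\rho$ times that of $w$. Hence $\xi_s-\xi_{s-1}$ lies in the range of $\Pi_s$.

*Projections.* The quantity $\sqrt p\,\xi_{s-1}(w)+\sqrt{1-p}\,\xi_{s-1}(sw)$ equals $\gamma\sqrt p\,\xi_{s-1}(w)$ when $t<s$. It equals 0 when $t>s$, and $\sqrt{1-p}$ when $w$ is empty. Thus

$$\|\Pi_s\xi_{s-1}\|^2=\gamma^2ph+1-p .$$

Divide by $2h$, and use $1/(2h)\le(1-\zeta^2)/2\le\gamma p$ and $\gamma^2/2+\gamma<10$. □

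### 5.3 Bases that defeat every choice

We use two published facts. Let $O_t$ be finitely many independent Haar matrices in $SO(r)$. Let $P_t$ project onto a fixed set of $\lfloor pr\rfloor$ columns of $O_t$.

- *Asymptotic freeness* (Voiculescu 1991; Collins and Śniady 2006 for the orthogonal group). For every nonempty word $t_1\cdots t_k$, the expectation of $r^{-1}\operatorname{tr}\prod_i(P_{t_i}-pI)$ tends to 0 as $r\to\infty$.
- *Concentration* (Meckes 2019, Chap. 5). Let a real function of the $O_t$ be $b$-Lipschitz for the Euclidean norm of all their entries. For $r\ge3$, it deviates from its mean by more than $x$ with probability at most $2e^{-c_0rx^2/b^2}$, where $c_0>0$ is an absolute constant.

**Lemma 4** *Let $2\le\gamma<2+\sqrt2$ and $0<\epsilon\le1/2$. There are $p\in(0,\epsilon/24]$ and an integer $L\ge1/(\epsilon p)$ such that, for all large $r$, some orthonormal bases $O_1,\dots,O_L$ of $\mathbb R^r$ have the following property. Whenever each $P_s$ projects onto the span of $\lfloor pr\rfloor$ vectors of $O_s$, there are $x_0,\dots,x_L\in\mathbb R^r$ with*

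(a) $x_s-x_{s-1}\in\operatorname{range}P_s$ *for* $1\le s\le L$;

(b) $\|x_s\|^2+\|P_sx_{s-1}\|^2<1+\epsilon$ *for* $1\le s\le L$;

(c) $\|x_L\|<\epsilon$;

(d) $\sum_s\|P_sx_{s-1}\|^2>(1-\epsilon)\gamma^2pL/2$.

*Proof* Take $p\le\epsilon/24$ small enough for Lemma 3. Choose an integer $K$ with $2(1-p)^K<\epsilon^2$, and then $L\ge1/(\epsilon p)$ with $K<\epsilon L$.

We first obtain (a)–(d) for the projectors $\Pi_s$, with finitely supported vectors. Take $\xi_0,\dots,\xi_{L-K}$ from Lemma 3. Approximate $\xi_0$ by a finitely supported vector, and each increment by a finitely supported vector in the range of the same $\Pi_s$. Sufficiently close approximations satisfy (a) and (b) for $s\le L-K$, and these terms already give (d).

Rename the letters greater than $L-K$ by adding $K$ to them. This preserves the properties just obtained. For $L-K<s\le L$ put $\xi_s=(I-\Pi_s)\xi_{s-1}$. The letter $s$ does not occur in $\xi_{s-1}$, so $\|\xi_s\|^2=(1-p)\|\xi_{s-1}\|^2$. All four properties now hold.

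Next take a Haar matrix $O_t$ for each of $1,\dots,L$ and for each other letter that occurs. Given sets of $\lfloor pr\rfloor$ columns, define a linear map on finite combinations of words in these letters by

$$\Lambda(e_{t_1\cdots t_k})=\prod_{i=1}^k\frac{P_{t_i}-pI}{\sqrt{p(1-p)}},\qquad\Lambda(e_\emptyset)=I .$$

From $P_s^2=P_s$ one checks on each pair $(w,sw)$ that

$$\Lambda(\Pi_s\xi)=P_s\Lambda(\xi).\tag{10}$$

For a fixed word $w$, the function $r^{-1}\operatorname{tr}\Lambda(e_w)$ is $O(r^{-1/2})$-Lipschitz. A fixed deviation from its mean has probability $e^{-\Omega(r^2)}$, while there are only $2^{O(r)}$ choices of column sets. We can thus fix the $O_t$ so that, for any prescribed finite family of finitely supported vectors $\xi$,

$$r^{-1}\operatorname{tr}\Lambda(\xi)=\xi(\emptyset)+o(1)$$

uniformly over the column sets.

The self-adjoint operator $b_t=(\Pi_t-pI)/\sqrt{p(1-p)}$ sends $e_w$ to $e_{tw}$ when $w$ does not begin with $t$. For $w=t_1\cdots t_k$, Eq. 10 gives

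$$\Lambda(e_w)^T\Lambda(\xi)=\Lambda(b_{t_k}\cdots b_{t_1}\xi).$$

The vector on the right has empty-word coordinate $\xi(w)$. Hence we can arrange that $r^{-1}\|\Lambda(\xi)\|_F^2=\|\xi\|^2+o(1)$ for each of the vectors $\xi_s$ and $\Pi_s\xi_{s-1}$, again uniformly.

Finally, given the column sets, let $x_s=\Lambda(\xi_s)y$, where $y$ is a centered Gaussian vector with covariance $I/r$. Property (a) follows from Eq. 10. For any matrix $X$, the variable $\|Xy\|^2$ has mean $\|X\|_F^2/r$ and variance at most $2\|X\|_2^4/r$. Our matrices have spectral norms bounded independently of $r$. By Chebyshev's inequality, for large $r$ some $y$ preserves the finitely many strict inequalities (b)–(d). □

### 5.4 The hard stream

**Theorem 3** *For every $c<3+2\sqrt2$ there is $l_0$ with the following property. For all $l\ge l_0$, all $d\ge l+1$ and every coordinate-free zeroing rule, some nonzero matrix $A$ with $d$ columns gives*

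$$\|A^TA-B^TB\|_2\ge\|A-\pi_B(A)\|_2^2\ge\frac cl\,\|A\|_F^2 .$$

*Proof* Choose $\gamma$ and $\epsilon$ in the ranges of Lemma 4 such that

$$\frac{\gamma^2}{2}\cdot\frac{1-\epsilon}{(1+2\epsilon)^4}>c.\tag{11}$$

Take $p$, $L$ and the bases from that lemma, with $r=l-1$ and $m=\lfloor pr\rfloor$. We build a stream in a space of large dimension and then apply Lemma 2.

*Construction.* Begin with $r$ orthonormal rows. Let $J_0$ be an isometry from $\mathbb R^r$ onto their span. All nonzero eigenvalues of $S$ will stay in $[1,1+\epsilon)$. Phase $s=1,\dots,L$ has two parts.

1. Choose $S'$ with the same range as $S$, with eigenbasis $J_{s-1}O_s$ on that range, and with distinct eigenvalues in $(\|S\|_2,1+\epsilon)$. Feed rows whose covariance is $S'-S\succeq0$. They lie in the current row space and cause no reduction. Call the $r$ eigenvectors *old*.
2. Feed *fresh* rows one at a time. Each is orthogonal to all earlier rows, with squared norm in $[1,1+\epsilon)$ and different from every current eigenvalue. Each forces the deletion of an old vector or of a fresh row of this phase. End the phase when $m$ old vectors have been deleted.

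Let $P_s$ project onto the $m$ vectors of $O_s$ whose images were deleted. Let $J_s$ agree with $J_{s-1}$ on the kernel of $P_s$, and map the range of $P_s$ isometrically onto the span of the $m$ surviving fresh rows. Then $J_s$ maps onto the row space after phase $s$.

Stop the whole stream early if $Y=\lceil\epsilon Lm\rceil$ fresh rows in total have been deleted in their own phases. Whether or not this happens, there are at most $Lm+Y$ deletions. Since $1\le\epsilon pL$,

$$\|A\|_F^2=\operatorname{tr}(S+E)\le(1+\epsilon)(r+Lm+Y)\le(1+2\epsilon)^2pLl.\tag{12}$$

Every deleted direction is orthogonal to all later buffers.

*Case 1: the stream stops early.* Each of the $Y$ deleted fresh rows occupies the buffer during an interval of steps, and is orthogonal to it at all other steps. A buffer contains at most $m$ fresh rows of the current phase. The intervals can therefore be split into $m$ families of pairwise disjoint intervals, and one family has at least $Y/m\ge\epsilon L$ members.

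Let $z$ be the sum of the corresponding unit vectors. It satisfies the hypotheses of Lemma 2, and $z^TEz\ge\epsilon L$. By Eq. 12,

$$\frac{l\,z^TEz}{\|A\|_F^2}\ge\frac{\epsilon}{4p}\ge6>c .$$

*Case 2: all phases finish.* Take $x_0,\dots,x_L$ from Lemma 4 and put

$$z_0=J_0x_0+\sum_{s=1}^LJ_sP_sx_s .$$

Property (a) says that $(I-P_s)x_s=(I-P_s)x_{s-1}$. By induction, the projection of $z_0$ on the row space after phase $s$ is $J_sx_s$. The old vectors deleted in phase $s$ therefore contribute at least $\|P_sx_{s-1}\|^2$ to $z_0^TEz_0$.

Every buffer of phase $s$ lies in the span of the preceding row space and that phase's fresh rows. The squared projection of $z_0$ on it is thus at most

$$\|x_{s-1}\|^2+\|P_sx_s\|^2=\|x_s\|^2+\|P_sx_{s-1}\|^2<1+\epsilon .$$

The case $s=1$ also covers the initial buffers.

Now put $z=(z_0-J_Lx_L)/(1+2\epsilon)$. Then $Bz=0$, and by (c) its projection on every buffer has norm at most 1. Since $EJ_Lx_L=0$, property (d) gives

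$$z^TEz\ge\frac{(1-\epsilon)\gamma^2pL}{2(1+2\epsilon)^2}.$$

By Eqs. 11 and 12 this exceeds $c\|A\|_F^2/l$. Lemma 2 completes the proof in both cases. □

Theorem 1 with $g=(3-2\sqrt2)l$ and $k=0$ matches this bound. With the infimum taken over coordinate-free zeroing rules,

$$\lim_{l\to\infty}\ l\cdot\inf\,\sup_{A\ne0}\frac{\|A-\pi_B(A)\|_2^2}{\|A\|_F^2}=3+2\sqrt2 .$$

For FD the corresponding constant is exactly 1, by Eq. 1 and the example of $l$ orthonormal rows.

The same number occurs in chaotic scattering. Brouwer et al. (1997) showed that the inverse delay times of waves in a chaotic cavity follow a Laguerre ensemble. Its limiting upper edge is $3+2\sqrt2$ times the inverse of the mean delay. In our setting the buffer plays the part of the cavity, and the hidden direction that of the fastest wave. The proofs do not use this analogy.

## 6 Conclusion

The guarantees of α-FD and β-FD tie robustness to the amount of shrinkage. This dependence disappears once the algorithm may choose which singular value to zero. Z-FD leaves every retained singular value unchanged and attains the guarantees of FD on every stream, with a constant factor more rows. Among deterministic coordinate-free zeroing rules, the asymptotic cost in worst-case residual error is exactly a factor $3+2\sqrt2$. The exact constant for the covariance error remains open, as does the practical performance of Z-FD.
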